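# The Minimax Switching Regret of Large Caches Against the Dynamic Offline Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online caching with switching cost against an offline benchmark that may change its cache. The cache holds $C$ of $N$ files, an oblivious adversary issues $T$ requests, a miss costs one unit, and a fetch costs $D>0$ units. The benchmark is the cheapest offline schedule with at most $B\le T$ fetches. We give a Follow the Perturbed Leader policy whose expected regret is at most $T\,r(B/T)$ for all $N,C,T$, where $r$ is computed from a linear delay equation. For fixed $D$, we prove that this is the minimax regret, up to a factor $1+o(1)$, when $C$, $N/C$ and $B/C$ tend to infinity. In this limit the minimax regret is asymptotic to $\sqrt{(4D+2)BT}$ if $B=o(T)$. Against the unrestricted offline optimum it is asymptotic to $\rho(D)T$, where $\rho(D)=e^{-D/(1+D)}$ for $D\le1$ and $\rho(D)\to1/2$ as $D\to\infty$. More generally, for large caches and any catalog size, we determine the best online cost that can be guaranteed from the miss and fetch rates of an offline schedule. One anytime policy attains all these bounds within $O(\sqrt{(D+1)CT\ln T})$.

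## I. Introduction

Caching policies are traditionally compared with the offline optimum through their competitive ratio. For randomized paging the best ratio is the harmonic number $H_C$ [2], [3]. It diverges with the cache size, so it says little about how many hits a large cache loses. Regret analysis gives additive guarantees, but usually against a cache that never changes [4], [5]. Mukhopadhyay and Sinha [1] added a cost $D$ per fetch. They showed that Follow the Perturbed Leader (FTPL) with a single Gaussian perturbation has static regret $O(\sqrt{C(D+1)T}\,\ln^{1/4}(N/C))$. Their motivation was the absolute gap between an online policy and the offline optimum, and they closed by asking for bounds against changing benchmarks. This paper determines that gap for large caches.

Several results treat changing benchmarks. Daniely and Mansour [6] combine a ratio of $2H_C$ with regret $O(C\sqrt{|I|\ln(NT)})$ on every interval $I$. Blum, Burch and Kalai [7] and Buchbinder et al. [8] price the benchmark's misses and fetches separately, with coefficients that grow with $C$. Gradient descent [9], [10] with online rounding [7] yields regret of order $\sqrt{(D+1)BT}$ against $B$ fetches, and [11], [12] give recent bounds for convex problems with movement costs. Emek, Kutten and Shi [13] prove an $\Omega(T/C)$ lower bound against the offline paging optimum. These results concern orders of growth. When $B$ is proportional to $T$, the order is uninformative, since an empty cache already has regret at most $T$. We know of no earlier determination of the minimax value with switching cost.

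*Contributions.* Fix any $D>0$.

1. We bound the cost of an FTPL policy against every offline schedule, for all $N,C,T$ (Theorem III.1). The policy stores whole files and fetches only the file just requested.
2. We show that the resulting regret bound is asymptotically exact as $C,N/C,B/C\to\infty$. This covers sublinear budgets as well as the unrestricted optimum (Theorem IV.1).
3. As $C,T/C\to\infty$, we determine the minimax cost for every offline miss rate, positive offline fetch rate and catalog size (Theorem IV.2). One family of Markov chains gives all the lower bounds.
4. We give an anytime policy that meets all the upper bounds at once, up to an additive $O(\sqrt{(D+1)CT\ln T})$ (Theorem V.1).

Our policy is FTPL [14] in which the leader is the best *dynamic* schedule for the past, as recorded by a work function. From [1] we take the device of conditioning on the perturbations of all files except the requested one. The exchange property that we need is the quasiconvexity of Koutsoupias and Papadimitriou [15], [16]. We reprove it in our model from the flow formulation of offline caching [17]. The paging algorithms Equitable and OnlineMin [18], [19] use random priorities to choose among exact minimizers of the work function. Our perturbations are large enough to change the minimizer, and their law equalizes the loss at every threshold, as in ski rental [20] and primal-dual paging [21].

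The adversary is oblivious throughout, and the upper bounds make no statistical assumption on the requests.

## II. System Model

We use the model of [1]. Let $1\le C<N$. A *configuration* is a set $S\subseteq[N]$ with $|S|\le C$. The requests $f_1,\dots,f_T\in[N]$ are fixed in advance. A *schedule* is a sequence of configurations $u=(U_1,\dots,U_T)$, with $U_0=\emptyset$. An online policy $\pi$ produces a schedule $(S_1,\dots,S_T)$ in which $S_t$ depends only on $f_1,\dots,f_{t-1}$ and on the policy's randomness. We write $+$ and $-$ for insertion into and deletion from a set.

*Cost structure.* The misses, fetches and cost of a schedule are
$$
M(u)=\sum_{t=1}^T\mathbf 1\{f_t\notin U_t\},\qquad F(u)=\sum_{t=1}^T|U_t\setminus U_{t-1}|,\qquad L(u)=M(u)+DF(u).
$$
The total reward in [1] differs from $T-L(u)$ by at most $DC/2$, because [1] charges half of $D$ on entry and half on exit.

For $1\le B\le T$, the minimax switching regret is
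$$
R^*(B)=\inf_\pi\max_{f_1,\dots,f_T}\Big\{\mathbb E L(\pi)-\min_{u:F(u)\le B}L(u)\Big\}.
$$
A fetch that produces no hit can be omitted. Hence a cheapest schedule has at most $T$ fetches, and $R^*(T)$ is the regret against the unrestricted offline optimum.

We also study a finer quantity. Let $\Sigma(\mu,\phi)$ be the set of request sequences that admit a schedule with $M(u)\le\mu T$ and $F(u)\le\phi T$. Define
$$
V(\mu,\phi)=\frac1T\inf_\pi\max_{\Sigma(\mu,\phi)}\mathbb E L(\pi).
$$

## III. Performance Analysis

### A. The FTPL Caching Policy with a Dynamic Leader

For $a>0$, let $W_a$ be the continuous function on $[0,\infty)$ that equals $e^{z/(1+D)}$ on $[0,a]$ and satisfies
$$
(1+D)W_a'(z)=W_a(z)-W_a(z-a)+DW_a'(z-a) \tag{1}
$$
on each interval $(ja,(j+1)a)$, $j\ge1$. On each interval this is a linear differential equation whose data come from the preceding one. Integration gives
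$$
(1+D)W_a(z)-DW_a\big((z-a)^+\big)-\int_{(z-a)^+}^zW_a(s)\,ds=1,\qquad z\ge0. \tag{2}
$$
Put $c(a,b)=1/W_a(b)$. For $\mu,\phi\ge0$, define
$$
\Psi(\mu,\phi)=\inf_{a,b>0}\{a\mu+b\phi+c(a,b)\},\qquad r(\phi)=\inf_{b\ge D}\{(b-D)\phi+c(1,b)\}.
$$
The next lemma is proved in Appendix A.

**Lemma III.1.**

(i) *$W_a(z)$ is increasing in $z$ and nondecreasing in $a$.*

(ii) $\dfrac{D+1/2}{b+D+1/2}\le c(1,b)\le\dfrac{D+1/2}{b+D}$.

(iii) *$\Psi$ is concave, with values in $[0,1]$. For $\mu\in[0,1]$ and $\phi,\delta\ge0$,*
$$0\le\Psi(\mu,\phi+\delta)-\Psi(\mu,\phi)\le\sqrt{(4D+2)\delta}.$$

Optimizing over $b$ in (ii) gives
$$
\sqrt{(4D+2)\phi}-(2D+\tfrac12)\phi\ \le\ r(\phi)\ \le\ \sqrt{(4D+2)\phi}. \tag{3}
$$
Since $r$ is concave and nondecreasing, it is continuous and positive for $\phi>0$.

The policy has two parameters $a,b>0$. Its leader pays $a$ per miss and $b$ per eviction. The associated work function on configurations is $w_0\equiv0$ and
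$$
w_t(S)=\min_U\big\{w_{t-1}(U)+a\mathbf 1\{f_t\notin U\}+b|U\setminus S|\big\}. \tag{4}
$$
Each file $j$ receives a perturbation $\gamma_j\in[0,b]$ with
$$
\mathbb P(\gamma_j\ge s)=p(s):=\frac{W_a(b-s)}{W_a(b)},\qquad 0\le s\le b. \tag{5}
$$
Set $p(s)=1$ for $s<0$. The only atom of this law is at $b$, and its mass is $c(a,b)$. Write $\gamma(S)=\sum_{j\in S}\gamma_j$.

> **Algorithm 1: FTPL$(a,b)$**
>
> 1. Draw $\gamma_1,\dots,\gamma_N$ once, independently, from (5). Let $A=\{j:\gamma_j<b\}$.
> 2. In slot $t$, cache the configuration $S_t\subseteq A$ that minimizes $w_{t-1}(S)+\gamma(S)$.
> 3. Observe $f_t$ and update the work function by (4).

Given $A$, the perturbations of its files are independent and have no atoms. Thus the minimizer is almost surely unique, and $S_1=\emptyset$. It can be found by one minimum-cost flow computation with $O(Nt)$ arcs, using the network in Lemma III.2 with terminal costs $\gamma_j$.

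### B. Analysis of the Policy with Switching Cost

**Theorem III.1.** *For all $N,C,T$, all $a,b>0$, every request sequence and every schedule $u$,*
$$
\mathbb E L(\mathrm{FTPL}(a,b))\le aM(u)+bF(u)+c(a,b)\,T. \tag{6}
$$
*Consequently $V(\mu,\phi)\le\Psi(\mu,\phi)$ and $R^*(B)\le T\,r(B/T)$.*

For a static schedule, take $a=1$ and $b=\sqrt{(D+1/2)T/C}$. Then (6) is at most $M(u)+\sqrt{(4D+2)CT}$. This recovers the static guarantee of [1] with no dependence on $N$.

The proof uses two lemmas.

**Lemma III.2.** *Let $S,S'$ be configurations and $i\in S\setminus S'$. There is $J\subseteq S'\setminus S$ with $|J|\le1$ such that $S-i+J$ and $S'+i-J$ are configurations and*
$$
w_t(S-i+J)+w_t(S'+i-J)\le w_t(S)+w_t(S').
$$

*Proof.* Form a network with hubs $o_s$ and nodes $(j,s)$ for $s\le t+1$, and nodes $(j,s)'$ for $s\le t$. Its arcs are:

- $o_s\to o_{s+1}$, $\ o_s\to(j,s)$ and $(j,s)'\to(j,s+1)$, all of cost zero;
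- $(j,s)\to(j,s)'$, of capacity one and cost $-a\mathbf 1\{f_s=j\}$;
- $(j,s)'\to o_{s+1}$, of cost $b$.

Put supply $C$ at $o_1$, demand $\mathbf 1\{j\in S\}$ at $(j,t+1)$, and demand $C-|S|$ at $o_{t+1}$. The unit-capacity arcs used by an integral flow describe a schedule ending in $S$, and each of its evictions uses an arc of cost $b$. Conversely, every schedule gives a flow that pays only for its evictions. Hence the minimum cost of an integral flow is $w_t(S)-at$.

Take optimal integral flows $x,x'$ for $S,S'$. Decompose $x-x'$ into unit paths and cycles that agree with it in sign on every arc. One path ends at $(i,t+1)$. It starts either at $(j,t+1)$ for some $j\in S'\setminus S$, or at $o_{t+1}$, in which case $|S'|<|S|$. Let $J=\{j\}$ or $J=\emptyset$, respectively.

Subtract this path from $x$ and add it to $x'$. Both new flows lie between $x$ and $x'$ on every arc. They are therefore feasible for $S-i+J$ and $S'+i-J$, and their total cost is unchanged. ∎

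Define the potential $G_t=\min_S\{w_t(S)+\gamma(S)\}$, where $S$ ranges over all configurations.

**Lemma III.3.** *Let $i=f_t$. There is a random variable $Z\le b$, determined by $(\gamma_j)_{j\ne i}$, for which the following hold almost surely with $Z'=\min\{Z+a,b\}$.*

(i) *Slot $t$ is a miss exactly when $\gamma_i\ge Z$.*

(ii) *$S_{t+1}\setminus S_t=\{i\}$ if $Z\le\gamma_i<Z'$. Otherwise $S_{t+1}\setminus S_t=\emptyset$.*

(iii) $G_t-G_{t-1}=\min\{\gamma_i,Z'\}-\min\{\gamma_i,Z\}$.

**Discussion.** One request may change the leader's schedule far into the past. The lemma shows that its final configuration still gains at most the requested file. For the static leader this is Lemma III.1 of [1].

*Proof.* By (4), $w_s(S-j)\le w_s(S)+b$ for all $s$. So deleting a file outside $A$ never increases $w_s+\gamma$.

Let $S^+$ minimize $w_{t-1}(S)+\gamma(S-i)$ over configurations with $i\in S\subseteq A+i$, and call the minimum $\alpha$. Let $S^-$ minimize $w_{t-1}(S)+\gamma(S)$ over configurations $S\subseteq A-i$, and call the minimum $\alpha+Z$. These objects do not depend on $\gamma_i$, and both minimizers are almost surely unique. Deleting $i$ from $S^+$ shows that $Z\le b$.

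Apply Lemma III.2 to $S^+,S^-$ and $i$. The two resulting sets are feasible for the two minimizations, and their values sum to at most $2\alpha+Z$. Both are therefore optimal. By uniqueness,
$$
S^+=S^-+i-J,\qquad |J|\le1. \tag{7}
$$

Since $0\le\gamma_j\le b$, we have $\min_S\{b|U\setminus S|+\gamma(S)\}=\gamma(U)$. Hence
$$
G_t=\min_U\{w_{t-1}(U)+a\mathbf 1\{i\notin U\}+\gamma(U)\}=\alpha+\min\{\gamma_i,Z+a\}. \tag{8}
$$
Also $G_{t-1}=\alpha+\min\{\gamma_i,Z\}$. This proves (iii).

Let $U^*=S^+$ if $\gamma_i<Z+a$, and $U^*=S^-$ otherwise. By (4) and (8), $U^*$ minimizes $w_t+\gamma$. Thus $S_{t+1}=U^*\cap A$.

If $\gamma_i<b$, then $S_{t+1}=U^*$. Moreover, almost surely, $S_t=S^+$ when $\gamma_i<Z$ and $S_t=S^-$ otherwise. Claims (i) and (ii) follow from (7). If $\gamma_i=b$, then $S_t=S^-$ and $S_{t+1}=U^*-i\subseteq S^-$. There is a miss and no fetch, as claimed. ∎

*Proof of Theorem III.1.* Let
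$$\ell_t=\mathbf 1\{f_t\notin S_t\}+D|S_{t+1}\setminus S_t|.$$
The policy's cost is at most $\sum_{t\le T}\ell_t$. Condition on $(\gamma_j)_{j\ne f_t}$. By Lemma III.3, the conditional mean of $\ell_t-(G_t-G_{t-1})$ is
$$
\Gamma(Z)=p(Z)+D\big(p(Z)-p(Z')\big)-\int_Z^{Z'}p(s)\,ds.
$$
Substituting $z=b-Z$ in (2) gives
$$
\Gamma(Z)=c(a,b),\qquad 0\le Z\le b. \tag{9}
$$

Suppose $Z<0$. The interval $[Z,Z']$ is at least as long as $[0,\min\{a,b\}]$, and neither of its endpoints lies further right. Since $p$ is nonincreasing and $p(Z)=p(0)$, it follows that $\Gamma(Z)\le\Gamma(0)$.

Summing over $t$ and using $G_0=0$, we obtain
$$
\mathbb E\sum_{t=1}^T\ell_t\le\mathbb E G_T+c(a,b)T.
$$
Finally, $G_T\le w_T(\emptyset)\le aM(u)+bF(u)$, because the sequence $U_1,\dots,U_T,\emptyset$ has exactly $F(u)$ evictions. This proves (6) and the bound on $V$. Taking $a=1$ and $b\ge D$ gives the bound on $R^*$. ∎

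## IV. Matching Lower Bounds

**Theorem IV.1.** *Fix $D>0$. If $C$, $N/C$ and $B/C$ tend to infinity, with $B\le T$, then*
$$
R^*(B)=(1+o(1))\,T\,r(B/T).
$$
*In particular:*

(i) *$R^*(T)=(1+o(1))\rho(D)T$, where $\rho(D)=1/W_1(D)$.*

(ii) *If $B/T\to0$, then $R^*(B)=(1+o(1))\sqrt{(4D+2)BT}$. Here $N\ge2C$ suffices in place of $N/C\to\infty$.*

For $D\le1$ we have $\rho(D)=e^{-D/(1+D)}$, so $\rho(1)\approx0.607$. One step of (1) gives $\rho(2)=(e^{2/3}-e^{1/3}/9)^{-1}\approx0.558$. Lemma III.1(ii) gives $1/2<\rho(D)\le1/2+1/(4D)$.

**Theorem IV.2.** *Fix $D>0$, $\mu\in[0,1]$ and $\phi\in(0,1]$. If $C$ and $T/C$ tend to infinity, with any $N>C$, then*
$$
V(\mu,\phi)=\min\{\Psi(\mu,\phi),\,1-C/N\}+o(1).
$$

Both proofs use the following source $\mathcal S_n$, for $n\le N$. The first request is uniform on $[n]$. Each later request repeats its predecessor with probability $D/(1+D)$, and is otherwise drawn afresh uniformly from $[n]$. The expected number of repeats is $D$, which exactly offsets the cost of a fetch.

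**Lemma IV.1.** *On $\mathcal S_n$, every online policy has $\mathbb E L(\pi)\ge T(1-C/n)$. If $\mathcal E$ is a set of request sequences with probability at least $1/2$, then*
$$
\mathbb E[L(\pi)\mid\mathcal E]\ge T(1-C/n)-(1+D)\sqrt T.
$$

*Proof.* Let $h_t=\mathbf 1\{f_t\in S_t\}$ and $h_0=0$. Let $\bar h_t$ be the mean of $h_t$ given the earlier requests and the policy's randomness. We claim that
$$
(1+D)\bar h_t\le Dh_{t-1}+D|S_t\setminus S_{t-1}|+C/n.
$$
For $t\ge2$, the left side is at most $D\mathbf 1\{f_{t-1}\in S_t\}+C/n$, and $f_{t-1}\in S_t$ requires a hit in slot $t-1$ or a fetch. For $t=1$, use $\bar h_1\le\min\{|S_1|,C/n\}$.

Summing gives
$$
L(\pi)\ge T(1-C/n)-(1+D)\sum_t(h_t-\bar h_t).
$$
The last sum is a martingale with mean zero and variance at most $T/4$. Its expected absolute value is at most $\sqrt T/2$. Both claims follow. ∎

It remains to construct good offline schedules for $\mathcal S_n$. We treat linear and sublinear budgets separately.

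**Proposition IV.1.**

(i) *For all $a,b>0$,*
$$\sup_{\mu,\phi\in[0,1]}\{\Psi(\mu,\phi)-a\mu-b\phi\}=c(a,b).$$

(ii) *Fix $\mu,\phi\in[0,1]$ and $0<\epsilon<\Psi(\mu,\phi)/2$. Put $\theta=1-\Psi(\mu,\phi)+2\epsilon$. If $C,T/C\to\infty$ and $C\le n\le C/\theta$, then the output of $\mathcal S_n$ lies in $\Sigma(\mu,\phi+16\epsilon)$ with probability $1-o(1)$.*

**Proposition IV.2.** *If $C,B/C\to\infty$ and $B/T\to0$, then on $\mathcal S_{2C}$,*
$$
\mathbb E\min_{u:F(u)\le B}L(u)\le T/2-(1-o(1))\sqrt{(4D+2)BT}.
$$

*Proof outline.* In continuous time, the files of $\mathcal S_n$ are independent. For the first proposition, we charge a single file rent for cache space and solve its offline problem exactly. The function $W_a$ reappears, and convex duality identifies $1-\Psi(\mu,\phi)$ as the space needed per file. For the second, we solve a Gaussian version of the single-file problem. In both cases the law of large numbers restores the capacity constraint. Appendices B and C contain the proofs.

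*Proof of Theorem IV.2.* Theorem III.1 gives $V\le\Psi$. A uniformly random static cache gives $V\le1-C/N+DC/T$.

For the lower bound, fix $0<\epsilon<\phi/16$ and put $\phi'=\phi-16\epsilon$. We claim that
$$
V(\mu,\phi)\ge\min\{\Psi(\mu,\phi')-2\epsilon,\ 1-C/N\}-o(1).
$$
This is trivial if $\Psi(\mu,\phi')\le2\epsilon$. Otherwise, apply Proposition IV.1(ii) to $(\mu,\phi')$ with $n=\min\{N,\lfloor C/\theta\rfloor\}$. Then apply Lemma IV.1 with $\mathcal E=\Sigma(\mu,\phi)$. This proves the claim. Let $\epsilon\to0$ and use Lemma III.1(iii). ∎

*Proof of Theorem IV.1.* The upper bound is Theorem III.1. For the lower bound it suffices to treat subsequences along which $B/T\to\phi\in[0,1]$.

If $\phi=0$, combine Lemma IV.1, Proposition IV.2 and (3). This uses only $2C$ files and proves (ii).

Suppose $\phi>0$. For $x\in[0,1]$, let
$$
g(x)=\sup_{\mu\in[0,1]}\{\Psi(\mu,x)-\mu\}-Dx.
$$
By Lemma III.1(iii), $g$ is concave and continuous. For $0<x<\phi$, the benchmark eventually costs at most $(\mu+Dx)T$ on $\Sigma(\mu,x)$. Theorem IV.2 therefore gives
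$$\liminf R^*(B)/T\ge\max_{x\le\phi}g(x).$$
By Lagrange duality and Proposition IV.1(i), there is $\lambda\ge0$ with
$$
\max_{x\le\phi}g(x)=\lambda\phi+\max_{x\in[0,1]}\{g(x)-\lambda x\}=\lambda\phi+c(1,D+\lambda)\ge r(\phi).
$$
Since $r$ is continuous and positive at $\phi$, the main claim follows.

Finally, $c(1,D)=\max g\le\lambda+c(1,D+\lambda)$ for all $\lambda\ge0$. Thus $r(1)=c(1,D)$, which proves (i). ∎

## V. Analysis of the Anytime Caching Policy

The best parameters $a,b$ depend on the benchmark. We now remove this dependence, along with the need to know $T$.

**Theorem V.1.** *There is an online policy, given only $N,C,D$, such that for every $T\ge2$, every request sequence and every schedule $u$,*
$$
\mathbb E L(\pi)\le T\min\Big\{\Psi\Big(\frac{M(u)}T,\frac{F(u)}T\Big),\,1-\frac CN\Big\}+O\big(\sqrt{(D+1)CT\ln T}\big).
$$
*The implied constant is absolute.*

Its regret is thus at most $Tr(B/T)+O(\sqrt{(D+1)CT\ln T})$ for all $B$ at once. In the limit of Theorem IV.1, this is asymptotically minimax whenever $B/(C\ln T)\to\infty$.

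*Proof.* Use epochs of lengths $H=2,4,8,\dots$. In each epoch, simulate $K=H^4+2$ fresh policies:

- FTPL$(a,b)$ for $a,b\in\{1/H,2/H,\dots,H\}$;
- the empty cache;
- a uniformly random static cache.

Let $\ell_t(j)\in[0,1+D]$ be the slot cost of policy $j$, defined as in the proof of Theorem III.1. Let $\Lambda_j$ be its sum over the $\tau\le H$ slots of the epoch that occur by time $T$. Put $\Delta=1+D+DC$.

If $\Delta\ln K>H$, keep the cache empty, at a cost of at most $\sqrt{\Delta H\ln K}$. Otherwise use the Shrinking Dartboard method [22] with $\eta=\sqrt{\ln K/(\Delta H)}$. Start with a uniformly chosen policy. After slot $t$, keep the current policy $j$ with probability $e^{-\eta\ell_t(j)}$. Otherwise redraw it with probabilities proportional to $\exp(-\eta\sum_{s\le t}\ell_s(\cdot))$, summing within the epoch.

Condition on the simulated policies. By induction, the current policy always has this exponential-weights law. The redraw probabilities $q_t$ satisfy $\prod_t(1-q_t)=K^{-1}\sum_je^{-\eta\Lambda_j}$, so
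$$\sum_tq_t\le\eta\min_j\Lambda_j+\ln K.$$
The initial fill and each redraw cost at most $DC$. Also $\ell\le(1/\eta+\ell)(1-e^{-\eta\ell})$ for $\ell\ge0$. Since $\min_j\Lambda_j\le H$, the expected cost of the epoch is at most
$$
DC+(1/\eta+\Delta)\sum_tq_t\le\min_j\Lambda_j+4\sqrt{\Delta H\ln K}.
$$

Let $u$ have $M_e$ misses and $F_e$ fetches in the epoch. Starting from an empty cache, its hits can be obtained with at most $\min\{F_e+C,\tau\}$ fetches. We claim that for all $a,b>0$,
$$
\mathbb E\min_j\Lambda_j\le aM_e+b(F_e+C)+\tau c(a,b)+2.
$$
For $b>H$, use the empty cache. Otherwise replace $a$ by $\min\{a,b\}$, which leaves $c(a,b)$ unchanged, and round both parameters up to the grid. By Lemma III.1(i), this increases the bound (6) by at most $2$. The proof of Theorem III.1 bounds the sum of the slot costs, so the claim follows.

Taking the infimum and applying Lemma III.1(iii),
$$
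\mathbb E\min_j\Lambda_j\le\tau\Psi(M_e/\tau,F_e/\tau)+\sqrt{(4D+2)C\tau}+2.
$$
The static cache also gives $\mathbb E\min_j\Lambda_j\le\tau(1-C/N)$. Sum each bound over the epochs, using the concavity of $\Psi$ for the first. The error terms total $O(\sqrt{(D+1)CT\ln T})$. ∎

## VI. Conclusion and Future Research

For every fixed switching cost, we determined the asymptotic minimax regret of large caches with large catalogs, for all fetch budgets much larger than the cache. The value is attained by perturbing a dynamic leader, and a simple Markov source is asymptotically as hard as any oblivious adversary.

Our upper bounds hold for every cache size, but the lower bounds do not determine the value for fixed $C$ or for $B=O(C)$. The policy also solves a flow problem over the request history. It would be useful to obtain (6) with logarithmic time per request, and to find the corresponding minimax value for networks of caches.

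## Appendix

### A. Proof of Lemma III.1

Let $\mathcal L_ag(z)$ denote the left side of (2) with a continuous function $g$ in place of $W_a$. We use the following comparison principle: if $\mathcal L_ag\ge0$, then $g\ge0$.

To prove it, note that $g(0)=\mathcal L_ag(0)\ge0$. If $g\ge0$ on $[0,ja]$, then $(1+D)g(z)\ge\int_{ja}^zg$ on $[ja,(j+1)a]$. Grönwall's inequality gives $g\ge0$ there.

(i) We have $W_a'>0$ on $[0,a]$. At a first zero of a one-sided derivative, the right side of (1) would be positive. Hence $W_a'>0$ throughout. Induction over the intervals in (1) also gives $(1+D)W_a'\le W_a$. For $a'>a$, it follows that
$$
\mathcal L_{a'}W_a(z)-1=\int_{(z-a')^+}^{(z-a)^+}(DW_a'-W_a)\le0.
$$
By comparison, $W_{a'}\ge W_a$.

(ii) Let $s=1/(D+1/2)$ and $g(z)=\kappa+sz$. Direct calculation gives
$$
\mathcal L_1g(z)-1=(1-z)^+(\kappa-1+sz/2).
$$
This is nonnegative for $\kappa=1$ and nonpositive for $\kappa=1-s/2$. Thus $s(z+D)\le W_1(z)\le s(z+D+1/2)$.

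(iii) As an infimum of nondecreasing affine functions, $\Psi$ is concave and nondecreasing. It is nonnegative, and letting $a,b\to0$ gives $\Psi\le1$.

For $a<1$, the constant $g=1/(1-a)$ has $\mathcal L_ag\ge1$. Hence $c(a,b)\ge(1-a)^+$, and so $\Psi(\mu,0)\ge\mu$ for $\mu\le1$. Part (ii) gives $\Psi(\mu,\delta)\le\mu+\sqrt{(4D+2)\delta}$. By concavity, the increment from $\phi$ to $\phi+\delta$ is at most the increment from $0$ to $\delta$. ∎

### B. Proof of Proposition IV.1

*Continuous time.* Give each of the $n$ files an independent Poisson process of bursts with rate $1/(1+D)$. A burst contains $k\ge1$ requests with probability $D^{k-1}/(1+D)^k$. Listing all requests in time order, one per slot, produces $\mathcal S_n$. In time $H$, the number of requests for a file has mean $H$ and variance $(1+2D)H$.

*One file.* Observe one file on $[0,H)$. A *plan* is a family of disjoint closed intervals, possibly single points, whose endpoints are burst times. Let $M$ count the requests outside the intervals, let $F$ count the intervals, and let $\Omega$ be their total length. Writing $c=c(a,b)$, we show that
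$$
(1-c)H\le\mathbb E\min_{\text{plans}}(aM+bF+\Omega)\le(1-c)H+b. \tag{10}
$$

Let $Q$ start at zero, decrease at unit rate while positive, and jump from $q$ to $q^{\uparrow}=\min\{q+a,b\}$ at each request. This is the classical finite dam [23]. The sum of its jumps is
$$
Y=\int_0^H\mathbf 1\{Q>0\}\,ds+Q(H).
$$
The jumps in a closed interval sum to at most its length plus $b$, and every jump is at most $a$. So every plan has $aM+bF+\Omega\ge Y$.

For equality, consider each busy period in which $Q$ reaches $b$. Take the interval from its first burst to its last burst that leaves $Q=b$. The jumps there sum to exactly the interval's length plus $b$. Every other request causes a jump of exactly $a$. Thus the minimum in (10) equals $Y$.

To compute $\mathbb EY$, put $X(q)=\int_0^qp$. Let $\beta(q)$ be the expected value of $X(Q)$ after a burst that starts from $q$. It is the unique bounded solution of the contraction equation
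$$
(1+D)\beta(q)=X(q^\uparrow)+D\beta(q^\uparrow).
$$
By (9), this solution is $\beta(q)=X(q)+(1+D)(p(q)-c)$. Since $p(0)=1$, the drift of $X(Q)$ is
$$
p(Q)-c-p(Q)\mathbf 1\{Q>0\}=\mathbf 1\{Q=0\}-c.
$$
Integrating gives $\mathbb EY=(1-c)H+\mathbb E[Q(H)-X(Q(H))]$. As $0\le q-X(q)\le b$, this proves (10).

*Duality.* A *rule* selects a plan, possibly at random, after seeing the whole process. Its *rates* are $(\mathbb EM,\mathbb EF,\mathbb E\Omega)/H$. The first two lie in $[0,1]$, since $M$ and $F$ are at most the number of requests.

Let $(\mu,\phi,\omega)$ be the rates of the optimal rule for $(a,b)$. Apply the lower bound of (10) with all parameter pairs, and the upper bound with $(a,b)$. This gives
$$
\Psi(\mu,\phi)\ge1-\omega\ge a\mu+b\phi+c(a,b)-b/H.
$$
Letting $H\to\infty$ proves (i), since the reverse inequality holds by the definition of $\Psi$.

Now take $\mu,\phi$ as in (ii). Let $\mathcal K\subseteq\mathbb R_+^3$ be the closure of the set of vectors that dominate the rates of some rule. It is convex, because rules can be mixed. We claim that
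$$
(\mu,\ \phi+1/H,\ 1-\Psi(\mu,\phi))\in\mathcal K.
$$
Otherwise a nonnegative vector strictly separates this point from $\mathcal K$. After a small perturbation and rescaling, that vector is $(a,b,1)$ with $a,b>0$. Then (10) gives $a\mu+b\phi+c(a,b)<\Psi(\mu,\phi)$, a contradiction. Hence, for every $H$, some rule has
$$
\mathbb EM\le(\mu+\epsilon)H,\qquad\mathbb EF\le(\phi+\epsilon)H+1,\qquad\mathbb E\Omega\le(\theta-\epsilon)H.
$$

*Many files.* Set $H=(1+\epsilon)T/n$, which tends to infinity. For each file independently, generate a process and its plan. Rotate both by an independent uniform shift modulo $H$. The law of the process is unchanged. At most one interval is split in two, and we shrink its pieces to have burst endpoints. Each plan now covers any fixed time with probability at most $\theta-\epsilon$.

Discard an interval if at least $C$ other files' plans cover its left endpoint. At each burst, cache the files whose retained intervals cover that time. This respects the capacity: among these intervals, the latest left endpoint is covered by all the others.

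The number of other plans covering a fixed time has mean at most $C-\epsilon n$ and variance at most $n/4$. Condition on one file's process and plan. By Chebyshev's inequality, each of its intervals is discarded with probability at most $1/(4\epsilon^2n)$. Discarding therefore adds $o(T)$ misses in expectation.

Each file's planned misses and fetches are bounded by its request count. Their totals thus have standard deviation $O(H\sqrt n)=o(T)$. The total request count has mean $(1+\epsilon)T$ and standard deviation $O(\sqrt T)$. So, with probability $1-o(1)$, the first $T$ requests occur before time $H$ and the schedule satisfies
$$
M\le(\mu+2\epsilon)nH\le(\mu+5\epsilon)T,\qquad F\le(\phi+2\epsilon)nH\le(\phi+5\epsilon)T.
$$
A miss can be removed with two extra fetches, by swapping in the requested file for that slot. Removing at most $\lceil5\epsilon T\rceil$ misses gives $M\le\mu T$ and, for large $T$, $F\le(\phi+16\epsilon)T$. ∎

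### C. Proof of Proposition IV.2

*A Gaussian problem.* Fix $\epsilon\in(0,1)$, and let $\xi_1,\dots,\xi_K$ be independent standard Gaussians. For $y\in\{\pm1\}^K$, let $\chi(y)$ count its sign changes. For $b>0$, let $y(\xi)$ attain
$$
v=\max_y\Big\{\sum_ky_k\xi_k-b\chi(y)\Big\},
$$
with ties broken in a fixed order. By symmetry, $\mathbb P(y_k=1)=1/2$.

In the dynamic program for $v$, consider the best values for the two final signs after step $k$, allowing a final switch. Let $q_k$ be half their difference, with $q_0=0$. Then $q_k$ is $q_{k-1}+\xi_k$ clipped to $[-b/2,b/2]$. The average of the two values increases by $\delta_k=(|q_{k-1}+\xi_k|-b/2)^+$. Therefore
$$
v\ge\sum_k\delta_k,\qquad q_k^2=(q_{k-1}+\xi_k)^2-b\delta_k-\delta_k^2.
$$
For $s\ge0$, a standard Gaussian satisfies $\mathbb E(\xi_k-s)^+\le\mathbb P(\xi_k>s)$. Integrating this over each tail gives $\mathbb E\delta_k^2\le2\mathbb E\delta_k$. Summing the identity for $q_k^2$ now yields
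$$\mathbb Ev\ge\frac{K-b^2/4}{b+2}.$$

Let $g=\mathbb E\sum_k\mathbf 1\{y_k=1\}\xi_k$ and $\nu=1+\mathbb E\chi/2$. The expected number of runs of $+1$ is at most $\nu$. Choosing $b$ large and then $K$ large, we have
$$
g=\tfrac12\mathbb Ev-b+b\nu\ge(1-\epsilon)\frac K{2b}+b\nu\ge\sqrt{2(1-\epsilon)K\nu}. \tag{11}
$$
Keep $b$ and $K$ fixed from now on.

*The schedule.* Use the embedding of Appendix B with $n=2C$. Divide $[0,T/n)$ into
$$J=\Big\lfloor\frac{B}{(1+\epsilon)\nu n}\Big\rfloor$$
rounds, each consisting of $K$ blocks of length $h=T/(nJK)$. Both $J$ and $h$ tend to infinity.

In each round, center each file's $K$ block counts at $h$ and divide them by $\sqrt{(1+2D)h}$. Apply $y(\cdot)$ to the resulting vector, and select the file in the blocks where $y_k=1$.

The normalized counts have unit variance and converge in law to independent Gaussians. The map $y$ is locally constant outside finitely many hyperplanes. Hence, per file and round, each selection probability is $1/2+o(1)$, the expected number of fetches is at most $\nu+o(1)$, and the expected sum of selected normalized counts is $g+o(1)$.

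Change as few selections as possible so that every block has exactly $C$ files. By independence across files, this changes $o(n)$ entries per round in expectation. Each change adds at most one fetch. The round then exceeds $(1+\epsilon)\nu n$ fetches with probability $o(1)$. When it does, use a fixed set of $C$ files for the whole round.

The expected number of changed entries per round is still $o(n)$. By the Cauchy–Schwarz inequality, the expected sum of selected normalized counts changes by $o(n)$.

The schedule always has at most $B$ fetches. By (11), its expected number of hits before time $T/n$ is
$$
\frac T2+\sqrt{(1+2D)h}\;Jn\,(g+o(1))\ \ge\ \frac T2+(1-o(1))\sqrt{\frac{1-\epsilon}{1+\epsilon}\,(4D+2)BT}.
$$
Truncating it to $T$ slots, or extending it without further fetches, loses at most $\sqrt{(1+2D)T}$ hits in expectation. Its fetches cost at most $DB$. Both terms are $o(\sqrt{BT})$. Letting $\epsilon\to0$ completes the proof. ∎
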